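# Minimum Entropy Estimation from Binned Residuals: how much accuracy is lost?

Claude

*Autonomous unpublished manuscript*

**Summary.** A regression parameter can be estimated by minimizing an estimate of the entropy of the symmetrized residuals. We prove limits on the choice of this estimate, for smooth symmetric error densities. In the location model, if a criterion sees the absolute residuals only through $m\le\sqrt n$ prescribed cut points and order statistics, its worst minimizer has error of order at least $(nm)^{-1/3}$. The bound holds for every such criterion, even one that uses the true density, and its order is sharp. The entropy of a histogram meets a second obstacle. With a slowly widening smooth truncation and bin width $n^{-\beta}$, $0<\beta<1$, we find the exact exponent of the rate of convergence. Its largest value is $4/9$, so none of these widths gives $\sqrt n$-consistency. The first bound extends, in local minimax form, to nonlinear regression.

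**Key words:** Adaptive estimation, cube root asymptotics, entropy, histogram, lower bounds

## 1 Introduction

We work with the regression model

$$Y_i=\eta(\bar\theta,X_i)+\varepsilon_i,\quad i=1,\dots,n,\tag{1}$$

where $\bar\theta$ is interior to a compact set $\Theta\subset\mathbb R^p$ and the errors are i.i.d. with an unknown even density $f$. The residuals are $e_i(\theta)=Y_i-\eta(\theta,X_i)$. Until Section 4 we take the location model $\eta(\theta,x)=\theta$, with $\Theta$ an interval of length $L$.

Efficient estimation is possible without knowing $f$ (Stone, 1975; Bickel, 1982). Those constructions correct a preliminary estimate. Pronzato, Thierry and Wolsztynski (2004), PTW below, propose instead to minimize an estimate of the entropy of the $2n$ numbers $\pm e_i(\theta)$; see also Wolsztynski et al. (2005). They study kernel estimates, but stress that other entropy estimates could be used, and observe that the estimate need not be $\sqrt n$-consistent.

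We show that this freedom is severely limited once the residuals are binned, although histogram estimates of entropy can themselves be $\sqrt n$-consistent (Hall and Morton, 1993). Section 2 gives an information bound for all criteria based on few counts or order statistics of the absolute residuals. Section 3 shows that refining the bins does not rescue the histogram. Section 4 treats regression. The results do not concern kernel criteria computed from exact residuals.

Cube root rates are well known for particular criteria, such as the modal interval and the least median of squares (Chernoff, 1964; Kim and Pollard, 1990). Seo and Otsu (2018) treat averages of discontinuous losses that change with $n$. Theorem 1 differs in assuming nothing about how the criterion combines its inputs. Its proof applies Le Cam's testing argument to a censored experiment. In Section 3 a quadratic term dominates for narrow bins, as in the small bandwidth asymptotics of Cattaneo et al. (2014). Handling such terms by strong approximation goes back to Bickel and Rosenblatt (1973).

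Throughout, $f$ is positive and even, and $f,f',f'',f'''$ are bounded. With $\psi(x)=\sup_{|v|\le1}(|f'(x+v)|+|f''(x+v)|)/f(x)$, we assume

$$\Gamma=\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}\psi^2f<\infty,\qquad \int\psi^4f<\infty .$$

Normal, logistic and Student densities qualify. The Fisher information $i(f)=\int f'^2/f$ is then finite. We write $\pi_t(x)=[f(x+t)+f(x-t)]/2$. The letters $c,C$ denote positive constants that may change, and the usual measurability conditions are left aside.

## 2 Minimizing a criterion of finite resolution

Fix a set $\mathcal C\subset[0,\infty)$ of cut points, with at most $m$ in each interval $[j,j+1)$, and a set $\mathcal R$ of at most $m$ ranks. A criterion $T_n(\theta)$ has *resolution* $m$ if it is a function of

$$\mathbf 1\{|e_i(\theta)|<z\}\quad(i\le n,\ z\in\mathcal C)\qquad\text{and}\qquad |e(\theta)|_{(k)}\quad(k\in\mathcal R),\tag{2}$$

where $|e(\theta)|_{(k)}$ is the $k$th smallest absolute residual. The function and the two sets are non-random, but may depend on $n$ and $f$.

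Any entropy estimate computed after rounding the symmetrized residuals to a symmetric grid of mesh $1/m$ is of this kind, even if it then applies kernel smoothing. So is the entropy of a histogram with $m$ cells containing equal numbers of absolute residuals.

Every estimator minimizes a constant criterion, so a convention on ties is needed. Let $R_n$ be the supremum of the distances from $\bar\theta$ to the minimizers of $T_n$ on $\Theta$, with $R_n=\infty$ if there are none. We call the minimizers *efficient* if, uniformly, they equal $\bar\theta+\Delta_n+o_p(n^{-1/2})$, where $\Delta_n=-[n\,i(f)]^{-1}\sum_i(f'/f)(\varepsilon_i)$.

**Theorem 1.** *Consider criteria of resolution $m=m_n$ in the location model.*

*(i) There is a constant $C_f$, depending only on $f$, such that for all large $n$, all $1\le m\le\sqrt n$ and all $0<x\le1$,*
$$P\{R_n<x\,(nm)^{-1/3}\}\le C_f\sqrt x .$$

*(ii) If $m=O(\sqrt n)$, the minimizers are not efficient.*

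Symmetrization is responsible for this bound. With signed residuals one cut point gives $\sqrt n$-consistency, since the median minimizes $|\#\{i:e_i(\theta)>0\}-n/2|$. The first-order information on $\bar\theta$ is in the signs, and the next lemma shows that the criterion locally reveals few of them.

Let $0<s\le1/4$. For $\mathbf t\in[-s,s]^n$, let $P_{\mathbf t}$ be the law of independent $y_i$ with densities $f(y-t_i)$. Call $i$ *exposed* if $|y_i|$ is within $s$ of $\mathcal C$, or within $2s$ of some $|y|_{(k)}$, $k\in\mathcal R$. Let $\mathcal G$ be generated by all the $|y_i|$ and the signs of the exposed $y_i$.

**Lemma 1.** *For every $\mathbf v\in[-s,s]^n$, the quantities (2) computed from the residuals $y_i-v_i$ are $\mathcal G$-measurable. Moreover, with $C$ depending only on $f$,*

$$\sup_{E\in\mathcal G}|P_{\mathbf t}(E)-P_{\mathbf 0}(E)|\le Cs\sqrt{nm\,(s+n^{-1/2})}.\tag{3}$$

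*Proof.* Subtracting $\mathbf v$ moves each absolute value, and hence each order statistic, by at most $s$. Whatever its sign, an unexposed observation therefore stays strictly on the same side of every cut point and of every selected order statistic. Its sign has no effect on (2).

The density of $|y_i|$ is $2\pi_{t_i}$, and $|\pi_{t_i}-f|\le s^2\psi f/2$. Its $\chi^2$ divergence from $2f$ is thus at most $\Gamma s^4/4$. The Kullback-Leibler divergence is smaller and is additive. By Pinsker's inequality, the two laws of $(|y_i|)_{i\le n}$ are within $Cs^2\sqrt n$ in total variation.

Given the absolute values, the signs are independent, with means
$$b_i=\frac{f(|y_i|-t_i)-f(|y_i|+t_i)}{f(|y_i|-t_i)+f(|y_i|+t_i)} .$$
We have $|b_i|\le2s\psi(y_i)$. This is trivial if $s\psi(y_i)>1/2$, and otherwise the denominator is at least $f(y_i)$. The $\chi^2$ divergence from a fair sign is $b_i^2$. Hence the left side of (3) is at most
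$$Cs^2\sqrt n+s\sqrt{2E_{\mathbf 0}\Sigma},\qquad \Sigma=\sum_{i\text{ exposed}}\psi^2(y_i).$$

The $s$-neighbourhood of $\mathcal C$ meets each $[j,j+1]$ in measure at most $6ms$. So the cut points contribute at most $6\Gamma nms$ to $E_{\mathbf 0}\Sigma$.

For the ranks, divide $[0,\infty)$ into intervals of length $4s$. Let $\Sigma_j$ be the sum of $\psi^2(y_i)$ over the $|y_i|$ in the $j$th interval. Then $E_{\mathbf 0}\Sigma_j\le8\Gamma ns$ and $\sum_j\operatorname{Var}_{\mathbf 0}\Sigma_j\le n\int\psi^4f$. Therefore $E_{\mathbf 0}\max_j\Sigma_j\le C(ns+\sqrt n)$. Each rank contributes at most $2\max_j\Sigma_j$ to $\Sigma$, which proves (3). ∎

*Proof of Theorem 1.* Take $\bar\theta=0$.

(i) Put $r=x(nm)^{-1/3}$, $J=\lceil x^{-1/2}\rceil$ and $s=Jr\le2\sqrt x\,(nm)^{-1/3}$. The interval $D=(-s,s)$ contains $J$ disjoint intervals $D_j=(\theta_j-r,\theta_j+r)$. Let $E_j$ be the event that the restriction of $T_n$ to $D$ has minimizers, all lying in $D_j$.

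These events are disjoint, so some $j$ has $P_0(E_j)\le1/J\le\sqrt x$. They belong to $\mathcal G$ by Lemma 1. Since $m\le\sqrt n$, we have $s+n^{-1/2}\le3(nm)^{-1/3}$, and (3) gives $P_{\theta_j}(E_j)\le C_f\sqrt x$.

By translation, $P_{\theta_j}(E_j)$ is the $P_0$-probability that minimizers over $D-\theta_j$ exist and all lie in $(-r,r)$. For large $n$ we have $(-r,r)\subset D-\theta_j\subset\Theta$. This probability is therefore at least $P_0(R_n<r)$.

(ii) Take $s=\lambda n^{-1/2}$ with $\lambda$ fixed. Since $\sum_j\sup_{[j,j+1]}f\le1+\int|f'|<\infty$, an observation is exposed by the cut points with probability at most $Cms\le C\lambda$. By the binomial Chernoff bound, with probability tending to one, no interval of the above partition contains more than $Cns$ absolute values. So, with probability tending to one, at most $C\lambda n$ observations are exposed. By Cauchy-Schwarz they contribute at most $C\sqrt\lambda\,n$ to $\sum_i(f'/f)^2(\varepsilon_i)$.

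Choose $\lambda$ so small that this is below $n\,i(f)/4$. Given $\mathcal G$, the variable $\sqrt n\Delta_n$ is a constant plus a weighted sum of independent fair signs. The largest weight is $o_p(1)$, and the variance is at least $1/[2i(f)]$ with probability tending to one. By the Berry-Esseen inequality, every $\mathcal G$-measurable $\tilde\theta$ satisfies
$$P(\sqrt n\,|\Delta_n-\tilde\theta|\le\epsilon)\le C\epsilon+o(1).$$
Let $\tilde\theta$ be the infimum of the minimizers over $(-s,s)$, or $0$ if there are none. Under efficiency, the lower limit of the left side is at least $\lim P(|\Delta_n|<s/2)>0$, for every $\epsilon>0$. This is a contradiction. ∎

*Example 1.* The order in (i) is attained for all $m\le\sqrt n$. Suppose $f'<0$ on $(0,\infty)$, and take
$$T_n(\theta)=\sum_i\rho[e_i(\theta)],\qquad \rho(x)=\frac1m\sum_{k=1}^m\mathbf 1\{|x|\ge k/m\}.$$
The even function $M(t)=E\rho(\varepsilon_1-t)$ has derivative $m^{-1}\sum_k[f(k/m-t)-f(k/m+t)]$. For $0<t\le L$ all terms are positive, and by compactness those with $k\ge m/2$ are at least $ct$. Thus $M(t)-M(0)\ge ct^2$.

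The functions $\rho(\cdot-t)-\rho$, $|t|\le\delta$, have the envelope $m^{-1}\sum_k\mathbf 1\{||x|-k/m|\le\delta\}$, whose mean square is at most $C(\delta^2+\delta/m)$. Since $\rho$ is a sum of two monotone functions, their uniform entropy integral is bounded independently of $m$ and $\delta$. The expected modulus of the empirical process is therefore at most $C(\delta^2+\delta/m)^{1/2}$, and $R_n=O_p((nm)^{-1/3})$ follows (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 3.4.1).

## 3 Histogram entropy in the location model

Let $h=h_n$ and $I_k=\{x:kh\le|x|<(k+1)h\}$, and let $N_k(\theta)$ count the residuals in $I_k$. The histogram of the symmetrized residuals has height $N_k(\theta)/(2nh)$ on $I_k$.

We use the smooth truncation of PTW, $U_n(x)=u(|x|/A_n-1)$. Here $0\le u\le1$, $u=1$ on $(-\infty,0]$, $u=0$ on $[1,\infty)$, and $u'$ is Lipschitz. We assume that $A_n$ grows slowly:

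$$A_n\to\infty,\qquad B_n=\sup_{|x|\le2A_n+L+1}1/f(x)=n^{o(1)}.\tag{4}$$

With $w_k=U_n(kh)$, let $\hat\theta^n$ be any minimizer over $\Theta$ of

$$\hat H_n(\theta)=-\sum_{k\ge0}w_k\,\frac{N_k(\theta)}n\log\frac{N_k(\theta)}{2nh}.\tag{5}$$

Put
$$\mu_n=\int U_n^2,\qquad \sigma_n^2=i(f)\,nh+\frac{\mu_n}{h^2},\qquad \delta_n=\Big[\frac{2\sigma_n}{n\,i(f)}\Big]^{2/3},$$
and let $\mathbb B$ be a standard two-sided Brownian motion.

**Theorem 2.** *Assume (4) and $h_n=n^{-\beta+o(1)}$ with $0<\beta<1$. Then $|\hat\theta^n-\bar\theta|=n^{-\gamma(\beta)+o_p(1)}$, where*

$$\gamma(\beta)=\begin{cases}(1+\beta)/3,&0<\beta\le1/3,\\ 2(1-\beta)/3,&1/3\le\beta\le2/5,\\ (2-\beta)/4,&2/5\le\beta<1.\end{cases}$$

*If $\beta<2/5$, then $(\hat\theta^n-\bar\theta)/\delta_n\xrightarrow{\rm d}\arg\max_v\{\mathbb B(v)-v^2\}$.*

**Corollary.** *Assume (4). For every non-random sequence $h_n\ge n^{-\beta_0}$ with $\beta_0<1$, the criterion (5) satisfies $n^{4/9}R_n\to\infty$ in probability. The exponent $4/9$ cannot be lowered.*

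*Proof of the Corollary.* The minimum of $\delta_n$ is attained at $h=[2\mu_n/(n\,i(f))]^{1/3}$, and equals
$$6^{1/3}(2\mu_n)^{1/9}\,[n\,i(f)]^{-4/9}.$$
Here $\mu_n\to\infty$ and $\mu_n\le4A_n\le B_n=n^{o(1)}$, which gives the last assertion.

For the first, pass to a subsequence on which either $h_n\ge n^{-1/4}$, or $h_n=n^{-\beta+o(1)}$ with $1/4\le\beta<1$. In the first case Theorem 1 bounds $R_n$ below by order $n^{-5/12}$. In the second case, if $\beta\ge2/5$ then $\gamma(\beta)\le2/5$. If $\beta<2/5$ then $n^{4/9}\delta_n\to\infty$, and the limit law has no atom at zero. ∎

The proof of Theorem 2 has four steps:

A) find the deterministic drift of the criterion;

B) reduce its fluctuations to a linear and a quadratic form in white noise;

C) show that these are Brownian at scales below $h$, which settles $\beta\le2/5$;

D) evaluate their maximum at scales above $h$, which settles $\beta>2/5$.

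Take $\bar\theta=0$ and let $t$ range over $[-L,L]$. Only the cells $k<K=\lceil2A_n/h\rceil$ matter. We write $a\preceq b$, or $a=O_*(b)$, if $|a|=O_p(n^\epsilon b)$ for every $\epsilon>0$, uniformly in $t$ and $k$. In particular $A_n,B_n\preceq1$.

Put $V=\sum_kw_k^2$, so that $V\sim\mu_n/(2h)$ and $K\le CV$. Let $q_k(t)$ be the average of $\pi_t$ over $I_k$, and let $p_k(t)=2hq_k(t)=P(\varepsilon_1-t\in I_k)$.

**Step A.** Let $\Phi(x)=x\log x$, $\bar H_n(t)=-2h\sum_kw_k\Phi[q_k(t)]$ and $d_n(t)=\bar H_n(t)-\bar H_n(0)$. We claim that

$$d_n(t)\ge ct^2\ \text{ for large } n,\qquad d_n(t_n)/t_n^2\to i(f)/2\ \text{ whenever }t_n\to0.\tag{6}$$

On $I_k$, the function $q_k(t)$ and its first two $t$-derivatives are within $Ch$ of those of $\pi_t$, and $|w_k-U_n|\le Ch$. Also $q_k,\pi_t\ge1/B_n$ there. So the second derivatives of $\bar H_n(t)$ and $-\int U_n\Phi(\pi_t)$ differ by $O_*(h)$. Both functions are even, so their increments from $0$ differ by $O_*(ht^2)$.

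Put $g=\Phi\circ f$, which is bounded, and $\chi_t(x)=\frac12[g(x+t)+g(x-t)]-\Phi[\pi_t(x)]$. Moving the second difference from $g$ to $U_n$ gives
$$\int U_n(x)[g(x+t)+g(x-t)-2g(x)]\,dx=O(t^2/A_n).$$
Hence $d_n(t)=\int U_n\chi_t+o(t^2)$, uniformly in $t$.

Convexity and $\log x\le x-1$ give $0\le\chi_t(x)\le[\sqrt{f(x+t)}-\sqrt{f(x-t)}]^2$. It follows that
$$\int_{|x|>R}\chi_t\le t^2\int_{|x|>R-L}f'^2/f.$$
As $t\to0$, $\chi_t/t^2\to f'^2/(2f)$ locally uniformly. This proves the limit in (6).

Finally, $t^{-2}\int_{|x|\le R}\chi_t$ extends continuously to $[-L,L]$ and increases with $R$. At each $t$ it is positive for some $R$, because a density is not periodic. By compactness one $R$ serves for all $t$, which proves the inequality in (6).

**Step B.** Let $W$ be white noise on $\mathbb R$. A polynomial $G$ of degree at most two in $W$ satisfies the hypercontractive inequality $\|G\|_q\le(q-1)\|G\|_2$ for $q\ge2$ (Janson, 1997, Chapter 5). Consider polynomially many continuous processes $G(t)$ of this kind, with $\|G(t)-G(t')\|_2\le n^C|t-t'|^{1/2}$. With probability tending to one, all of them satisfy

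$$|G(t)|\le C\big(\|G(t)\|_2\log n+n^{-1}\big)\quad\text{for all }t.\tag{7}$$

To see this, apply Markov's inequality with $q$ a large multiple of $\log n$ on a fine grid of polynomial size, and use Kolmogorov's chaining bound between grid points. The processes below meet these conditions, being built from Brownian increments with smooth coefficients.

Let $F$ and $F_n$ be the true and empirical distribution functions of the errors. By Komlós et al. (1975), on a suitable probability space,
$$n(F_n-F)(x)=\sqrt n\,\big[W(\sqrt f\,\mathbf 1_{(-\infty,x]})-\zeta F(x)\big]+O_p(\log n)$$
uniformly in $x$, where $\zeta=W(\sqrt f)$. Define the standard normal variables
$$\tilde Z_k(t)=W(\sqrt f\,\mathbf 1_{I_k+t})/\sqrt{p_k(t)},\qquad Z_k(t)=W(\mathbf 1_{I_k+t})/\sqrt{2h}.$$
Then $\nu_k=N_k-np_k$ equals $\sqrt{np_k}\,(\tilde Z_k-\zeta\sqrt{p_k})+O_*(1)$. In particular $\nu_k\preceq\sqrt{nh}$, while $np_k\ge2nh/B_n$. A Taylor expansion of $S(t)=-n\hat H_n(t)$ now gives

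$$S(t)=-n\bar H_n(t)+\sum_kw_k(1+\log q_k)\nu_k+\sum_k\frac{w_k\nu_k^2}{2np_k}+O_*\big((nh^3)^{-1/2}\big).\tag{8}$$

*The linear sum.* Let $a_t$ be the step function equal to $w_k[1+\log q_k(t)]$ on $I_k$. The first sum in (8) is $n\int a_t(x-t)\,d(F_n-F)(x)$. The jumps of $a_t$ are $O_*(h)$, so its total variation is $O_*(1)$. By integration by parts the sum equals
$$\sqrt n\,W\big(\sqrt f\,a_t(\cdot-t)\big)-\sqrt n\,\zeta\sum_kw_kp_k(1+\log q_k)+O_*(1).$$
Since $|q_k(t)-q_k(0)|\le Ct^2$, its increment from $0$ to $t$ is $\Lambda(t)+O_*(1+\sqrt n\,t^2)$ by (7), where
$$\Lambda(t)=\sqrt n\,W\big(\sqrt f\,[a_0(\cdot-t)-a_0]\big).$$

*The quadratic sum.* Put $\omega_n=1+(nh^3)^{-1/2}$. The variable $\sum_kw_k\sqrt{p_k}\tilde Z_k$ has variance at most one. So the second sum in (8) is $\frac12\sum_kw_k\tilde Z_k^2+O_*(\omega_n)$.

As $f$ is even, it varies by at most $C(h+|t|)$ on $I_k+t$. Thus $\|\tilde Z_k-Z_k\|_2\preceq h+|t|$. The variables $\tilde Z_k^2-Z_k^2$ are centred and independent over $k$, so (7) gives
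$$\sum_kw_k(\tilde Z_k^2-Z_k^2)\preceq h^{-1/2}(h+|t|)\le2+(nh)^{-1/2}nt^2 .$$

Define the stationary process $Q(t)=\frac12\sum_kw_k[Z_k(t)^2-1]$, and put $\Xi(t)=\Lambda(t)+Q(t)-Q(0)$. Because $\beta<1$, the errors proportional to $t^2$ are absorbed by (6). Uniformly in $t$,

$$S(t)-S(0)=-[1+o_p(1)]\,n\,d_n(t)+\Xi(t)+O_*(\omega_n).\tag{9}$$

Another application of (7) gives

$$\Lambda(t)\preceq\sqrt n\,(|t|+h),\qquad Q(t)\preceq h^{-1/2}.\tag{10}$$

**Step C.** Let $-h/2\le t'<t\le h/2$ and $\tau=(t-t')/h$. We first show that

$$E[\Xi(t)-\Xi(t')]^2=\sigma_n^2\,(t-t')\,[1+o(1)+O(\tau)].\tag{11}$$

Put $\alpha=U_n(1+\log f)$. The function $a_0(\cdot-t)-a_0(\cdot-t')$ vanishes outside the non-overlapping intervals $\pm kh+[t',t]$, $1\le k\le K$. On these its modulus is $h|\alpha'(kh)|+O_*(h^2)$. Therefore
$$E[\Lambda(t)-\Lambda(t')]^2=nh\,(t-t')\Big[\int f\alpha'^2+o(1)\Big].$$
The integral tends to $i(f)$, since $\int fU_n'^2(1+\log f)^2=O(1/A_n)$.

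The correlation $c_{kl}$ of $Z_k(t)$ and $Z_l(t')$ is $1-\tau$ for $k=l\ge1$, and $1-\tau/2$ for $k=l=0$. It is $\tau/2$ for $|k-l|=1$, and zero otherwise. Hence
$$E[Q(t)-Q(t')]^2=V-\sum_{k,l}w_kw_lc_{kl}^2=2\tau V+O(\tau+K\tau^2).$$
Since $\Lambda$ and $Q$ are uncorrelated, (11) follows.

Consequently, if $b=o(h)$ and $\sigma_n^2b\to\infty$, then

$$\Xi(b\,\cdot)/(\sigma_n\sqrt b)\xrightarrow{\rm d}\mathbb B\quad\text{uniformly on compact sets}.\tag{12}$$

Indeed, the covariances converge by (11). A linear combination of values of the left side is a linear form plus a centred quadratic form in $W$. The quadratic form has operator norm $O(1/(\sigma_n\sqrt b))\to0$, so all cumulants of order at least three tend to zero. Tightness follows from (11), hypercontractivity with $q=4$, and Kolmogorov's criterion. The same moment bound gives $E\sup_{|t|\le r}|\Xi(t)|\le C\sigma_n\sqrt r$ for $r\le h/2$.

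*The case $\beta<2/5$.* Here $\delta_n=n^{-\gamma(\beta)+o(1)}=o(h)$ and $\sigma_n\sqrt{\delta_n}=n\,i(f)\delta_n^2/2$. Moreover
$$n\delta_n^2\ge c\max\{n^{1/9},\,(nh)^{1/6}(nh^3)^{-1/2}\},$$
so the last term of (9) is $o_p(n\delta_n^2)$. By (6), (9) and (12),

$$[S(\delta_nv)-S(0)]/(\sigma_n\sqrt{\delta_n})\xrightarrow{\rm d}\mathbb B(v)-v^2\tag{13}$$

uniformly on compact sets.

Fix $\epsilon>0$. The probability that $|\Xi(t)|>\epsilon nt^2$ somewhere in $2^{j-1}\delta_n\le|t|\le\min(2^j\delta_n,h/2)$ is at most $C2^{-3j/2}/\epsilon$. For $|t|\ge h/2$, (10) gives
$$\Xi(t)/(nt^2)\preceq(\sqrt n\,h)^{-1}+(nh^{5/2})^{-1},$$
which tends to zero as a power of $n$. Thus, uniformly in $t$,

$$S(t)-S(0)\le O_p(n\delta_n^2)-cnt^2.\tag{14}$$

So $\hat\theta^n=O_p(\delta_n)$. The limit law follows from (13) and the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2).

*The upper bound for $\beta\ge2/5$.* At $t=\hat\theta^n$ we have $S(t)\ge S(0)$. Then (6), (9) and (10) give $nt^2\preceq\sqrt n|t|+h^{-1/2}$. Hence
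$$\hat\theta^n\preceq b_n:=n^{-1/2}h^{-1/4}=n^{-\gamma(\beta)+o(1)}.$$

*The lower bound for $\beta=2/5$.* Take $b=n^{-2/5-\epsilon}$ with $0<\epsilon<1/5$. Then $\sigma_n\sqrt b=n^{1/5-\epsilon/2+o(1)}$ exceeds both $nb^2$ and $\omega_n=n^{1/10+o(1)}$ by a power of $n$. By (9) and (12), for every $R>1$,
$$\limsup P(|\hat\theta^n|\le b)\le P\Big(\max_{|v|\le1}\mathbb B(v)\ge\max_{|v|\le R}\mathbb B(v)\Big).$$
The right side tends to zero as $R\to\infty$.

**Step D.** Let $2/5<\beta<1$. Then $b_n/h=n^{(5\beta-2)/4+o(1)}$ grows as a power of $n$. For $|t|\le b_n$, (6), (9) and (10) give

$$S(t)-S(0)=Q(t)-Q(0)+O_p(\sqrt V).\tag{15}$$

We show that, if $a\le b_n$ and $a/h=n^{\kappa+o(1)}$ with $\kappa>0$,

$$\max_{|t|\le a}Q(t)=\big[\sqrt{\kappa/2}+o_p(1)\big]\sqrt{V\log n}.\tag{16}$$

This will finish the proof. Apply (15) and (16) with $a=b_n$ and with $a=n^{-\epsilon}b_n$, for small $\epsilon>0$. With probability tending to one, the maximum of $S$ over the larger interval is strictly greater, so $|\hat\theta^n|>n^{-\epsilon}b_n$.

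Let $G_l(t)=h^{-1/2}W(\mathbf 1_{[t+lh,\,t+(l+1)h)})$ for $l\in\mathbb Z$, and set $w_{-k-1}=w_k$. Then $Z_k=(G_k+G_{-k-1})/\sqrt2$ and $Q=Q_1+Q_2$, where
$$Q_1=\frac14\sum_{l\in\mathbb Z}w_l(G_l^2-1),\qquad Q_2=\frac12\sum_{k\ge0}w_kG_kG_{-k-1}.$$

Let $M=\lceil\log^2n\rceil$ and $\mathcal T=(h/M)\mathbb Z\cap[-a,a]$. Increments of $Q$ over distances at most $h/M$ have variance $O(V/M)$, by Step C and stationarity. By (7), restricting the maximum to $\mathcal T$ changes it by $O_p(\sqrt V)$.

*The term $Q_1$ is nearly periodic.* Since $G_l(t+jh)=G_{l+j}(t)$ and $|w_{l-j}-w_l|\le C|j|h$, we have
$$\|Q_1(t+jh)-Q_1(t)\|_2\le C|j|h\sqrt V.$$
By (7), the values of $Q_1$ on $\mathcal T$ agree up to $o_p(\sqrt V)$ with its $M$ values on $\mathcal T\cap[0,h)$. Each $Q_1(t)/\sqrt V$ has exponential tails, by hypercontractivity. So $\max_{\mathcal T}|Q_1|=O_p(\sqrt V\log M)$, which is negligible in (16).

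*Upper bound for $Q_2$.* For $0<\lambda<1$,
$$Ee^{2\lambda Q_2(t)}=\prod_{k\ge0}(1-\lambda^2w_k^2)^{-1/2}\le\exp\frac{\lambda^2V}{2(1-\lambda^2)} .$$
Take $\kappa'>\kappa$ and $\lambda=(2\kappa'\log n/V)^{1/2}$. Then $P\{2Q_2(t)>\sqrt{2\kappa'V\log n}\}\le n^{-\kappa'+o(1)}$. As $\mathcal T$ has $n^{\kappa+o(1)}$ points, the upper bound in (16) follows.

*Lower bound for $Q_2$.* Let $J=\lfloor a/h\rfloor$, which is smaller than $V$ by a power of $n$, and write $G_l=G_l(0)$. For $1\le j\le J$, (7) gives
$$2Q_2(jh)=\xi_j+O_*(\sqrt J),\qquad \xi_j=\sum_{k\ge J}w_kG_{j+k}G_{j-k-1}.$$
Given $(G_l)_{l<0}$, the vector $(\xi_j)$ is centred Gaussian, with covariances
$$\sum_{k\ge J,\ k+j-j'\ge J}w_k\,w_{k+j-j'}\,G_{j-k-1}\,G_{2j'-j-k-1}.$$
This sum has mean $V-O(J)$ if $j=j'$, and mean zero otherwise. Its variance is $O(V)$ in both cases. By (7), the conditional variances are uniformly $V[1+o_p(1)]$ and the conditional correlations are uniformly $o_p(1)$. Slepian's comparison with an equicorrelated vector gives $\max_j\xi_j\ge[1-o_p(1)]\sqrt{2V\log J}$. This proves (16) and Theorem 2. ∎

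*Example 2.* The widths $n^{-1/5}$, $n^{-1/3}$ and $n^{-1/2}$ give the exponents $2/5$, $4/9$ and $3/8$. Thus at the width where Theorem 1 first permits $\sqrt n$-consistency, the histogram has already passed its best rate.

The usual bias corrections do not help. Replacing $\log N_k$ in (5) by $\log N_k+z/N_k+O(N_k^{-2})$, for a fixed real $z$, changes $S$ by a constant plus $O_*(K/(nh))$. This is absorbed in (9), as is the effect of replacing $n$ by $n-1$ inside the logarithm. Theorem 2 therefore also holds with the cellwise Miller-Madow correction ($z=1/2$), and for the leave-one-out construction that PTW use with kernels ($z=-1$).

## 4 Binned residuals in nonlinear regression

Consider now the general model (1). A criterion of resolution $m$ may here be any function of (2), of $\theta$ and of the design. The indicators in (2) carry their index $i$. So the definition covers histograms of the pooled residuals as well as separate histograms at each design point, the two arrangements considered by PTW.

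**Theorem 3.** *(i) Let the design be non-random, with $|\eta(\theta,X_i)-\eta(\theta',X_i)|\le\ell\|\theta-\theta'\|$ for all $i$, and let $\theta_0\in\operatorname{int}(\Theta)$. For large $n$, every criterion of resolution $m\le\sqrt n$ and every $0<x\le1$, there is a $\bar\theta$ within $2(nm)^{-1/3}$ of $\theta_0$ such that*
$$P_{\bar\theta}\{R_n<x\,(nm)^{-1/3}\}\le C_{f,\ell}\sqrt x .$$

*(ii) Suppose that $n$ observations are made at each of $d$ fixed points $X^1,\dots,X^d$. Assume that the functions $t_j(\theta)=\eta(\theta,X^j)-\eta(\bar\theta,X^j)$ are continuously differentiable, are bounded by $L$, and vanish together only at $\bar\theta$. Assume also that their gradients $g_j$ at $\bar\theta$ span $\mathbb R^p$. Let $\hat\theta^n$ minimize the sum of the $d$ criteria (5). Under (4), with $h_n=n^{-\beta+o(1)}$ and $0<\beta<2/5$,*
$$(\hat\theta^n-\bar\theta)/\delta_n\xrightarrow{\rm d}\arg\max_{v\in\mathbb R^p}\sum_{j=1}^d\big[\mathbb B_j(g_j^\top v)-(g_j^\top v)^2\big],$$
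*where the $\mathbb B_j$ are independent copies of $\mathbb B$.*

*Proof.* (i) Take $r$ and $J$ as in the proof of Theorem 1(i). The open ball $D$ with centre $\theta_0$ and radius $Jr$ contains $J$ disjoint open balls $D_j$ of radius $r$, with centres $\theta_j$. Define $E_j$ as before, and apply Lemma 1 with $y_i=Y_i-\eta(\theta_0,X_i)$ and $s=\ell Jr$. Some $j$ then has $P_{\theta_j}(E_j)\le C_{f,\ell}\sqrt x$. For $\bar\theta=\theta_j$, the event $\{R_n<r\}$ implies $E_j$.

(ii) The estimator maximizes $\sum_jS_j[t_j(\theta)]$, where the $S_j$ are independent copies of $S$. The assumptions give $\sum_jt_j(\theta)^2\ge c\|\theta-\bar\theta\|^2$ on $\Theta$. Summing (14) yields $\hat\theta^n-\bar\theta=O_p(\delta_n)$.

Also $t_j(\bar\theta+\delta_nv)/\delta_n\to g_j^\top v$ uniformly on compact sets, so (13) gives convergence of the rescaled criterion. The limit process is continuous and tends to $-\infty$ at infinity. Its increments have positive variance, so its maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). The argmax theorem concludes. ∎

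Theorem 2 does not cover data-driven widths, widths $h_n\le n^{-1+o(1)}$, or the untruncated histogram. We also leave open whether some other permutation-invariant function of the bin counts can beat the exponent $4/9$. By Theorem 1, this would require bins narrower than $n^{-1/3}$.
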